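# A Short Proof of Posterior Contraction Rates for Matérn Gaussian Processes on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A Matérn Gaussian process on a compact manifold can be built from Laplace–Beltrami eigenfunctions, with or without truncation, or by restricting a Euclidean process. Rosa, Borovitskiy, Terenin and Rousseau showed that these three priors attain the same posterior contraction rate in random-design regression. We give a short proof of their theorem. The leave-one-out formula bounds the expected posterior loss by a single quadratic form, evaluated at the regression function and at a draw from the prior. The Cauchy–Schwarz inequality and Weyl's law then give the rate. No concentration inequality, entropy bound, small ball estimate or reproducing kernel Hilbert space is needed. The proof also uses fewer hypotheses: both smoothness parameters may be arbitrary positive numbers, Sobolev regularity of the regression function suffices, and the design density need not be bounded below.

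## 1 Introduction

Gaussian process regression with inputs on a manifold requires a choice of covariance kernel. An *intrinsic* Matérn kernel is a series in the Laplace–Beltrami eigenfunctions [2], which in computations is *truncated*. An *extrinsic* Matérn kernel is inherited from a Euclidean space containing the manifold.

Rosa, Borovitskiy, Terenin and Rousseau [11] proved one error bound for all three choices. With $n$ random observations on a $d$-dimensional manifold, a prior of smoothness $\nu$ and a regression function of smoothness $\beta$, the expected squared $L^2$ error of a posterior draw is $O(n^{-2\min(\beta,\nu)/(2\nu+d)})$. For $\nu=\beta$ this is the minimax rate.

Much of the work in that proof goes into passing from the error at the observed inputs to the error over the whole manifold. Later arguments make this passage with matrix concentration. The theorem, however, concerns an expectation, and the integrated error is the error at one further random input. That input is exchangeable with the observed ones. Exchangeability is an established tool for ridge regression [8, 17], and here it reduces the statistical part of the theorem to a calculation with one $(n+1)\times(n+1)$ matrix.

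**Contributions.** We prove the three contraction theorems of [11] together, with the same loss, rate and truncation level, under weaker assumptions. The statistical argument is in Appendix B. The geometric argument, in Appendix C, is one Fourier integral. The outside inputs are three textbook facts: Weyl's law, the coordinate invariance of Sobolev spaces, and the spectral density of the Euclidean Matérn kernel.

## 2 Background

We observe independent pairs $(x_i,y_i)$, $i=1,\dots,n$, with

$$
x_i\sim p_0,\qquad y_i=f_0(x_i)+\varepsilon_i,\qquad \varepsilon_i\sim \mathrm N(0,\sigma^2),
$$

where the noise is independent of the inputs and $\sigma>0$ is known. Under a prior $f\sim\mathrm{GP}(0,k)$, the posterior $\Pi(\cdot\mid \mathbf x,\mathbf y)$ is a Gaussian process [9, Chapter 2]. Its mean and variance at a point $t$ are

$$
m(t)=\boldsymbol\alpha^\top\mathbf y,\qquad v(t)=k(t,t)-\mathbf K_{t\mathbf x}\boldsymbol\alpha,\qquad\text{where}\quad \boldsymbol\alpha=(\mathbf K_{\mathbf{xx}}+\sigma^2\mathbf I)^{-1}\mathbf K_{\mathbf xt}. \tag{1}
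$$

Here subscripts indicate the points at which $k$ is evaluated.

### 2.1 Posterior Contraction Rates

As in [11, 13], we measure contraction by the expected posterior loss

$$
R_n=\mathbb E_{\mathbf x,\mathbf y}\,\mathbb E_{f\sim\Pi(\cdot\mid\mathbf x,\mathbf y)}\|f-f_0\|_{L^2(p_0)}^2
=\mathbb E_{\mathbf x,\mathbf y}\int\Big[(m(t)-f_0(t))^2+v(t)\Big]\,\mathrm dp_0(t). \tag{2}
$$

The second equality is Tonelli's theorem, applied to a jointly measurable version of the process. The statement to be reproved is the following. Its three priors are defined in Section 3.

**Result 1** ([11, Sections 3.1–3.3]). *Let $\mathcal M\subset\mathbb R^D$ be a smooth compact submanifold without boundary, of dimension $d<D$. Suppose that $p_0$ has a density bounded above and away from zero, that $\nu,\beta>d/2$, and that $f_0$ belongs to both the Sobolev space $H^\beta(\mathcal M)$ and the Besov space $B^\beta_{\infty,\infty}(\mathcal M)$. Then*

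$$
R_n\le Cn^{-\frac{2\min(\beta,\nu)}{2\nu+d}}
$$

*for the intrinsic Matérn prior of smoothness $\nu$, for its truncation to $J_n\ge cn^{d\min(1,\nu/\beta)/(2\nu+d)}$ terms, and for the extrinsic Matérn prior of smoothness $\nu$.*

### 2.2 Related Work and Existing Proofs

The proof in [11] follows the Euclidean analysis of van der Vaart and van Zanten [13]. It identifies the reproducing kernel Hilbert spaces (RKHSs), bounds their metric entropy, deduces small ball estimates, and obtains contraction at the design points. It then establishes Hölder regularity of the sample paths, uniformly in the truncation level, and reaches $L^2(p_0)$ through the Borell–TIS and Bernstein inequalities.

A second route uses the explicit form of the posterior, as in Yang, Bhattacharya and Pati [14]. Rosa [10] obtains contraction in probability in this way for kernels with a Sobolev RKHS. That result allows all $\nu,\beta>0$, for bounded $f_0\in H^\beta$ and densities bounded above and below. It treats the posterior mean with the kernel ridge regression theory of Fischer and Steinwart [6], and the posterior variance with the matrix Bernstein inequality and bounds on Mercer eigenfunctions. For the ridge estimator, Zhang, Li and Lin [15] remove the boundedness assumption on $f_0$.

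The closest work in method is that of Mourtada and Rosasco [8], who analyze well-specified ridge regression using exchangeability, the Sherman–Morrison identity and operator convexity. Bach [1, Chapter 7] develops their argument for misspecified kernel regression. Earlier leave-one-out risk bounds are due to Zhang [16, 17], and the underlying inverse-matrix formula is classical in kriging [5].

Our Proposition 13 is a Gram-matrix counterpart of the exchangeability step in [8, Lemmas 2 and 3], and the idea belongs to this line of work. In particular, our constant $B$ is their factor $1+R^2/(\lambda n)$ at $\lambda=\sigma^2/n$. One could also assemble a proof of Result 1 from their bounds. This would involve extending them to $f_0$ outside the RKHS, identifying the RKHS of each prior, and estimating the effective dimension of its covariance operator under $p_0$. Working with the Gram matrix removes these steps, as well as operator convexity: one identity handles both bias and variance, and two scalar inequalities bound them.

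Finally, Lemma 14 is a dual form of the description of restricted Sobolev kernels by Fuselier and Wright [7, Theorem 5], also given in [11, Appendix C]. Both derive it from trace and extension theorems. We prove it directly, using the standard integral that underlies the trace theorem for a flat subspace.

## 3 Posterior Contraction Rates under Sobolev Regularity

We keep the geometric setting of [11] and weaken the conditions on the data.

**Assumption 2.** The input space $\mathcal M$ is a smooth compact $d$-dimensional submanifold of $\mathbb R^D$ without boundary, where $1\le d<D$. It carries the induced metric and volume measure $\mu$.

Let $0=\lambda_1\le\lambda_2\le\cdots$ be the Laplace–Beltrami eigenvalues, and let $(e_j)_{j\ge1}$ be a corresponding real orthonormal basis of $L^2(\mu)$. The Sobolev norms are

$$
\|h\|_{H^s(\mathcal M)}^2=\sum_{j\ge1}(1+\lambda_j)^s\langle h,e_j\rangle_{L^2(\mu)}^2 .
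$$

**Assumption 3.** The distribution $p_0$ has a bounded density with respect to $\mu$, and $f_0\in H^\beta(\mathcal M)$ for some $\beta>0$.

The hypotheses of Result 1 imply this assumption. If $f_0$ is not continuous, we use any measurable representative. The choice does not affect the law of the data.

### 3.1 Intrinsic Matérn Priors

**Definition 4.** For $\nu,\kappa,\sigma_f^2>0$, the *intrinsic Matérn prior* is the centered Gaussian process with kernel

$$
k(x,x')=\frac{\sigma_f^2}{C_{\nu,\kappa}}\sum_{j\ge1}\Big(\frac{2\nu}{\kappa^2}+\lambda_j\Big)^{-\nu-d/2}e_j(x)e_j(x'). \tag{3}
$$

The value of the normalizing constant $C_{\nu,\kappa}>0$ plays no role below.

The sum includes the constant eigenfunction. The defining display in [11] starts one index later, which we read as a misprint: Appendix E of that paper includes this term, and without it every posterior draw would integrate to zero.

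**Theorem 5.** *Under Assumptions 2 and 3, the intrinsic Matérn prior with any $\nu>0$ satisfies*

$$
R_n\le C\big(1+\|f_0\|_{H^\beta(\mathcal M)}^2\big)\,n^{-\frac{2\min(\beta,\nu)}{2\nu+d}}\qquad\text{for all }n\ge1, \tag{4}
$$

*where $C$ depends on neither $n$ nor $f_0$.*

The proof, in Appendix B, appends a test point to the design. Let $\mathbf K$ be the Gram matrix of all $n+1$ points, and let $\mathbf A=\sigma^2(\mathbf K+\sigma^2\mathbf I)^{-1}$. Up to a bounded factor, the prediction weights at the test point are read off the last column of $\mathbf A$. Averaging over columns bounds $R_n$ by the quadratic form of $\mathbf A$. At high frequencies we estimate this form by $\mathbf A\preceq\mathbf I$, and at low frequencies by Cauchy–Schwarz.

### 3.2 Truncated Matérn Priors

The *truncated prior* keeps only the terms $j\le J_n$ of (3).

**Theorem 6.** *Let Assumptions 2 and 3 hold, let $\nu,c>0$, and suppose $J_n\ge cn^{d\min(1,\nu/\beta)/(2\nu+d)}$. Then the truncated prior satisfies (4).*

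Truncation adds a term of order $J_n^{-2\beta/d}\|f_0\|^2_{H^\beta(\mathcal M)}$ to the bound. The condition on $J_n$ says exactly that this term is of at most the required order.

### 3.3 Extrinsic Matérn Priors

**Definition 7.** The *extrinsic Matérn prior* is the centered Gaussian process on $\mathcal M$ with kernel

$$
k(x,x')=\sigma_f^2\,\frac{2^{1-\nu}}{\Gamma(\nu)}\,\rho^\nu K_\nu(\rho),\qquad \rho=\frac{\sqrt{2\nu}}{\kappa}\,\|x-x'\|_{\mathbb R^D}, \tag{5}
$$

where $K_\nu$ is the modified Bessel function of the second kind and $k(x,x)=\sigma_f^2$.

**Theorem 8.** *Under Assumptions 2 and 3, the extrinsic Matérn prior with any $\nu>0$ satisfies (4).*

No further statistical argument is needed. The proof of Theorem 5 uses the Gram matrix only up to constant factors in the positive semidefinite order, and the intrinsic and extrinsic Gram matrices are comparable in this order.

### 3.4 Summary of Results

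Theorems 5, 6 and 8 contain Result 1. They dispense with the conditions $\nu,\beta>d/2$, the Besov assumption, and the lower bound on the density. Dropping $v(t)\ge0$ from (2) also recovers the corollary in [11].

**Corollary 9.** *In each of the three theorems, $\mathbb E_{\mathbf x,\mathbf y}\|m-f_0\|^2_{L^2(p_0)}$ is at most the right-hand side of (4).*

A remark in [11] notes that its method extends beyond the squared loss of the theorems to other powers $q$ of the norm. Our bounds give $q\le2$ by Jensen's inequality. We do not treat $q>2$.

## 4 Conclusion

The contraction rates of the three Matérn priors follow from a leave-one-out identity and a comparison of Gram matrices. The randomness of the design enters twice: through exchangeability, and through the expectation of a sum of squares. Since the empirical norm never has to concentrate around the population norm, the smoothness restrictions used to ensure this are unnecessary.

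## A Preliminaries

We write $U\lesssim V$ for $U\le CV$, and $U\asymp V$ if also $V\lesssim U$. Constants may depend on $\mathcal M\subset\mathbb R^D$, on $\nu,\kappa,\sigma_f,\sigma,\beta$, on the upper bound for the density, and on $c$ in Theorem 6. They never depend on $n$, $J_n$, $f_0$ or the input points. The Euclidean norm is $|\cdot|$. Set

$$
a=1+\frac{2\nu}{d}>1,\qquad b=\frac{2\beta}{d}.
$$

On $\mathbb R^m$ we use $\|h\|_{H^s}^2=(2\pi)^{-m}\int(1+|\omega|^2)^s|\hat h(\omega)|^2\,\mathrm d\omega$. For a finite signed measure $\eta$ on $X=\mathcal M$ or $X=\mathbb R^m$, the dual norm $\|\eta\|_{H^{-s}(X)}$ is the supremum of $\int h\,\mathrm d\eta$ over $h\in C_c^\infty(X)$ with $\|h\|_{H^s(X)}\le1$. Explicitly,

$$
\|\eta\|^2_{H^{-s}(\mathcal M)}=\sum_{j\ge1}(1+\lambda_j)^{-s}\Big(\int e_j\,\mathrm d\eta\Big)^2,\qquad
\|\eta\|^2_{H^{-s}(\mathbb R^m)}=\frac1{(2\pi)^m}\int\frac{|\hat\eta(\omega)|^2}{(1+|\omega|^2)^{s}}\,\mathrm d\omega, \tag{6}
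$$

where $\hat\eta(\omega)=\int e^{-i\omega\cdot x}\,\mathrm d\eta(x)$. We use the following standard facts.

**Result 10** (Weyl's law [3, Chapter 1]). *For $j\ge1$, $1+\lambda_j\asymp j^{2/d}$.*

**Result 11** (Coordinate invariance [12, Chapter 4], with [4, Theorem 3] for the spectral norm). *Let $X$ be $\mathcal M$ or $\mathbb R^D$, with dimension $m$. Let $\phi:U\to\mathbb R^m$ be a smooth chart of $X$, let $\chi\in C_c^\infty(U)$, and let $s\ge0$. With extension by zero, the map $h\mapsto(\chi h)\circ\phi^{-1}$ is bounded from $H^s(X)$ to $H^s(\mathbb R^m)$, and the map $\psi\mapsto\chi\cdot(\psi\circ\phi)$ is bounded from $H^s(\mathbb R^m)$ to $H^s(X)$.*

**Result 12** (Matérn spectral density [9, Section 4.2.1]). *The kernel (5) is a positive constant multiple of*

$$
\int_{\mathbb R^D}e^{i\omega\cdot(x-x')}\Big(\frac{2\nu}{\kappa^2}+|\omega|^2\Big)^{-\nu-D/2}\mathrm d\omega .
$$

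## B Proofs

Let $N=n+1$, and draw $x_N\sim p_0$ independently of the data. For a function $h$, write $\mathbf h=(h(x_1),\dots,h(x_N))^\top$. Define

$$
\mathbf K=\big(k(x_i,x_{i'})\big)_{i,i'\le N},\qquad \mathbf A=\sigma^2(\mathbf K+\sigma^2\mathbf I)^{-1},\qquad\text{so that}\quad 0\prec\mathbf A\preceq\mathbf I .
$$

The first step holds on any input space.

**Proposition 13.** *Let $f_0\in L^2(p_0)$, and suppose that $B=1+\sigma^{-2}\sup_xk(x,x)$ is finite. Then*

$$
R_n\le\frac{B^2}{N}\,\mathbb E\Big[\mathbf f_0^\top\mathbf A\mathbf f_0+2\operatorname{tr}(\mathbf K\mathbf A)\Big].
$$

*Proof.* Take $t=x_N$ in (1). Put $v=v(x_N)\in[0,k(x_N,x_N)]$ and $\mathbf w=(-\boldsymbol\alpha^\top,1)^\top$. Let $\mathbf u=(0,\dots,0,1)^\top$. By (1), block multiplication gives

$$
(\mathbf K+\sigma^2\mathbf I)\mathbf w=(\sigma^2+v)\mathbf u. \tag{7}
$$

We read this identity in three ways.

- Its last coordinate says that $v=(\mathbf K\mathbf w)_N$.
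- Its inner product with $\mathbf w$ gives $v=\mathbf w^\top\mathbf K\mathbf w+\sigma^2|\boldsymbol\alpha|^2\ge\sigma^2|\boldsymbol\alpha|^2$.
- Solving it gives $\mathbf w=\gamma\mathbf A\mathbf u$, where $\gamma=1+v/\sigma^2\in[1,B]$.

Since $m(x_N)-f_0(x_N)=\boldsymbol\alpha^\top\boldsymbol\varepsilon-\mathbf w^\top\mathbf f_0$, integrating out the noise in (2) yields

$$
\begin{aligned}
R_n&=\mathbb E\big[(\mathbf w^\top\mathbf f_0)^2+\sigma^2|\boldsymbol\alpha|^2+v\big]\\
&\le\mathbb E\big[\gamma^2(\mathbf A\mathbf f_0)_N^2+2\gamma(\mathbf K\mathbf A)_{NN}\big]
\le B^2\,\mathbb E\big[(\mathbf A\mathbf f_0)_N^2+2(\mathbf K\mathbf A)_{NN}\big],
\end{aligned}
$$

where the last step uses $(\mathbf K\mathbf A)_{NN}=v/\gamma\ge0$.

Permuting $x_1,\dots,x_N$ preserves their joint law, and permutes the entries of $\mathbf A\mathbf f_0$ and the diagonal of $\mathbf K\mathbf A$. We may therefore replace the last index by an average over all indices:

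$$
R_n\le \frac{B^2}{N}\,\mathbb E\big[|\mathbf A\mathbf f_0|^2+2\operatorname{tr}(\mathbf K\mathbf A)\big].
$$

The claim follows from $\mathbf A^2\preceq\mathbf A$. ∎

**Proof of Theorems 5, 6 and 8.** Put $J=J_n$ for the truncated prior and $J=\infty$ for the other two. Lemma 14, proved in Appendix C, shows that $B\lesssim1$ and

$$
\mathbf z^\top\mathbf K\mathbf z\asymp\sum_{j\le J}j^{-a}(\mathbf z^\top\mathbf e_j)^2\qquad\text{for all }\mathbf z\in\mathbb R^N. \tag{8}
$$

*Two bounds on the quadratic form.* Since $\mathbf A\preceq\mathbf I$ and the density is bounded, every $h\in L^2(\mu)$ satisfies

$$
\mathbb E\,\mathbf h^\top\mathbf A\mathbf h\le\mathbb E|\mathbf h|^2\lesssim N\|h\|_{L^2(\mu)}^2. \tag{9}
$$

If $h=\sum_{j\le\ell}\theta_je_j$ is a finite sum with $\ell\le J$, then also

$$
\mathbf h^\top\mathbf A\mathbf h\lesssim S:=\sum_{j\le\ell}j^a\theta_j^2. \tag{10}
$$

To see this, let $\mathbf z=\mathbf A\mathbf h$. Then $\mathbf z^\top\mathbf K\mathbf z\le\sigma^2\mathbf z^\top\mathbf A^{-1}\mathbf z=\sigma^2\mathbf h^\top\mathbf A\mathbf h$. Cauchy–Schwarz and (8) give

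$$
(\mathbf h^\top\mathbf A\mathbf h)^2=\Big(\sum_{j\le\ell}\theta_j\,\mathbf z^\top\mathbf e_j\Big)^2\le S\sum_{j\le\ell}j^{-a}(\mathbf z^\top\mathbf e_j)^2\lesssim S\,\mathbf z^\top\mathbf K\mathbf z\lesssim S\,\mathbf h^\top\mathbf A\mathbf h,
$$

which proves (10).

We now split frequencies at $r=\lceil n^{1/a}\rceil$, for which $r^a\asymp N$.

*The trace term.* Apply (8) to the columns of $\mathbf A^{1/2}$ and sum. Then use (10) for $e_j$ with $j\le r$, and (9) for $j>r$:

$$
\mathbb E\operatorname{tr}(\mathbf K\mathbf A)\lesssim\sum_{j\le J}j^{-a}\,\mathbb E\,\mathbf e_j^\top\mathbf A\mathbf e_j\lesssim r+N\sum_{j>r}j^{-a}\lesssim r.
$$

*The term involving $f_0$.* Let $\theta_j=\langle f_0,e_j\rangle_{L^2(\mu)}$. By Weyl's law, $\sum_jj^b\theta_j^2\asymp\|f_0\|^2_{H^\beta(\mathcal M)}$. Put $\ell=\min(r,J)$ and $g=\sum_{j\le\ell}\theta_je_j$. Applying (9) to $f_0-g$ and (10) to $g$, we obtain

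$$
\begin{aligned}
\mathbb E\,\mathbf f_0^\top\mathbf A\mathbf f_0
&\le2\,\mathbb E\,(\mathbf f_0-\mathbf g)^\top\mathbf A(\mathbf f_0-\mathbf g)+2\,\mathbb E\,\mathbf g^\top\mathbf A\mathbf g\\
&\lesssim N\sum_{j>\ell}\theta_j^2+\sum_{j\le\ell}j^a\theta_j^2
\lesssim\big(N\ell^{-b}+\max(1,r^{a-b})\big)\|f_0\|^2_{H^\beta(\mathcal M)}.
\end{aligned}
$$

*The rate.* Insert both estimates into Proposition 13 and use $N\asymp r^a$:

$$
R_n\lesssim r^{1-a}+\big(J^{-b}+r^{-b}+r^{-a}\big)\|f_0\|^2_{H^\beta(\mathcal M)}.
$$

Here $r^{-a}\le r^{1-a}\le n^{-2\nu/(2\nu+d)}$ and $r^{-b}\le n^{-2\beta/(2\nu+d)}$. The term $J^{-b}$ is zero in Theorems 5 and 8. In Theorem 6 it is at most $c^{-b}n^{-2\min(\beta,\nu)/(2\nu+d)}$. This proves (4) in all three cases. ∎

## C Comparing Gram Matrices of Matérn Kernels

**Lemma 14.** *Each of the three kernels satisfies $\sup_xk(x,x)\lesssim1$ and (8), uniformly in $N$, $J$ and $x_1,\dots,x_N\in\mathcal M$.*

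*Proof.* For the intrinsic and truncated kernels, (8) is (3) combined with Weyl's law.

For the extrinsic kernel, put $\eta=\sum_iz_i\delta_{x_i}$. By (6) and Results 12 and 10, the left and right sides of (8) are comparable to the squares of the left and right sides of

$$
\|\eta\|_{H^{-\nu-D/2}(\mathbb R^D)}\asymp\|\eta\|_{H^{-\nu-d/2}(\mathcal M)}. \tag{11}
$$

It therefore suffices to prove (11).

First replace $\mathcal M$ by the flat subspace $\mathbb R^d\times\{0\}$. Then $\hat\eta(\xi,\zeta)$ does not depend on $\zeta\in\mathbb R^{D-d}$. Rescaling $\zeta$ gives

$$
\int_{\mathbb R^{D-d}}(1+|\xi|^2+|\zeta|^2)^{-\nu-D/2}\,\mathrm d\zeta=C\,(1+|\xi|^2)^{-\nu-d/2},\qquad 0<C<\infty,
$$

so (11) follows from (6) in this case.

In general, cover $\mathcal M$ by finitely many charts $\phi_l:U_l\to\mathbb R^D$ of the ambient space with

$$
\phi_l(U_l\cap\mathcal M)=\phi_l(U_l)\cap(\mathbb R^d\times\{0\}).
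$$

Choose $\chi_l,\tilde\chi_l\in C_c^\infty(U_l)$ with $\sum_l\chi_l=1$ on $\mathcal M$ and $\tilde\chi_l=1$ on $\operatorname{supp}\chi_l$. Let $\eta_l$ be the image of the measure $\chi_l\eta$ under $\phi_l$. It is supported on $\mathbb R^d\times\{0\}$. For smooth test functions $\psi$ and $h$,

$$
\int\psi\,\mathrm d\eta_l=\int\chi_l\cdot(\psi\circ\phi_l)\,\mathrm d\eta,\qquad
\int h\,\mathrm d\eta=\sum_l\int(\tilde\chi_lh)\circ\phi_l^{-1}\,\mathrm d\eta_l .
$$

These identities also hold with the charts and cutoffs restricted to $\mathcal M$. Taking suprema over test functions and using Result 11, once on $\mathbb R^D$ and once on $\mathcal M$, gives

$$
\|\eta\|_{H^{-\nu-D/2}(\mathbb R^D)}\asymp\sum_l\|\eta_l\|_{H^{-\nu-D/2}(\mathbb R^D)},\qquad
\|\eta\|_{H^{-\nu-d/2}(\mathcal M)}\asymp\sum_l\|\eta_l\|_{H^{-\nu-d/2}(\mathbb R^d)}.
$$

The two sums are comparable term by term, by the flat case. This proves (11).

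Finally, (8) for the extrinsic kernel with $N=1$ reads $\sum_jj^{-a}e_j(x)^2\asymp\sigma_f^2$. Hence the series (3) converges absolutely, and all three kernels are bounded on the diagonal, uniformly in $J$. ∎
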